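# Lexicographic and Rubinov subdifferentials: an exact relationship and its equality cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

For locally Lipschitz scalar functions, Khan proved that lexicographic smoothness is equivalent to directed subdifferentiability, and that the Rubinov subdifferential lies between the lexicographic subdifferential and its closed convex hull. This article sharpens both results. The two underlying recursions are shown to be equivalent without any continuity assumption. Whenever they are defined, the Rubinov subdifferential is given by an exact formula in lexicographic derivatives, and lies in their convex hull with no closure taken. For directed subdifferentiable functions, it is also connected. If such a function is quasidifferentiable, has a semialgebraic directional derivative, or has at most two variables, then the hull is attained exactly when the directional derivative is convex or concave. Finally, a nonempty convex set is the Rubinov subdifferential of a directed subdifferentiable function if and only if it is compact, or is bounded, analytic, and of dimension at least three. In particular, the hull need not be closed, or even Borel.

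*Keywords:* lexicographic derivative, directed subdifferential, Darboux property, analytic set

*MSC:* 49J52, 26B05, 90C31

## 1. Introduction

Generalized derivatives such as Clarke's [1] usually obey calculus rules only as inclusions. Two constructions obey them as equations: Nesterov's *lexicographic (L-)derivatives* [2], and the *directed subdifferential* of Baier, Farkhi, and Roshchina [3, 4]. Each yields a subset of $\mathbb{R}^n$, namely the L-subdifferential $\partial_{\mathrm L}f(x)$ and the Rubinov subdifferential $\partial_{\mathrm R}f(x)$ [5]. The latter has been compared with the Michel–Penot subdifferential for differences of convex functions [6], and with Mordukhovich's symmetric subdifferential for bivariate differences of sublinear functions [7].

The closest earlier work is that of Khan [8]. For $f$ Lipschitz continuous near $x$, he proved that the two constructions exist under the same conditions, and that
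$$\partial_{\mathrm L}f(x)\subset\partial_{\mathrm R}f(x)\subset\operatorname{cl}\operatorname{conv}\partial_{\mathrm L}f(x).$$
The preprint of [8] states the second inclusion without the closure, but its separation argument assumes that $\operatorname{conv}\partial_{\mathrm L}f(x)$ is closed. The journal version asserts inclusion in the closed hull. It will be seen below that the closedness assumption is false in general.

This article establishes four results.

- Theorem 3.1 removes the Lipschitz hypothesis. An arbitrary function is directed subdifferentiable at $x$ exactly when $f'(x;\cdot)$ exists and is L-smooth, and the associated norms are compared with optimal constants.
- Theorem 3.5 replaces the inclusions by an exact formula and removes the closure, assuming only that all iterated directional derivatives exist. For directed subdifferentiable $f$, it also shows that $\partial_{\mathrm R}f(x)$ is connected.
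- Theorem 3.9 decides when $\partial_{\mathrm R}f(x)=\operatorname{conv}\partial_{\mathrm L}f(x)$, for directed subdifferentiable functions that are quasidifferentiable, have semialgebraic directional derivatives, or have at most two variables.
- Theorem 3.11 determines all convex sets that are Rubinov subdifferentials, or L-subdifferentials, of directed subdifferentiable functions.

Several ideas are borrowed. The connectedness proof adapts Malý's proof of the Darboux property of gradients [9]. The quasidifferentiable case uses a theorem of Ewald, Larman, and Rogers [10] in the manner of Pavlica and Zajíček [11]. Analytic sets have been filled by gradients of bump functions in [12, 13]. Here the function must be positively homogeneous, which makes such a filling impossible in the plane. In higher dimensions it becomes possible through the failure of Sard's theorem discovered by Whitney [14], implemented here by a random placement related to dense forests [15].

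Definitions are collected in Section 2, the results are proved in Section 3, and Section 4 discusses their scope.

## 2. Mathematical background

Throughout, $X\subset\mathbb{R}^n$ is open, $f:X\to\mathbb{R}$, and $\mathcal S$ is the Euclidean unit sphere of $\mathbb{R}^n$. The column space of a matrix $M$ is $\mathcal R(M)$. A *$k$-frame* is a matrix with $k\in\{0,\dots,n\}$ orthonormal columns. The *dimension* of a set is that of its affine hull, unless stated otherwise. *Homogeneous* means positively homogeneous of degree one.

Directional derivatives $f'(x;d):=\lim_{t\to0^+}(f(x+td)-f(x))/t$ are required to be finite. If they exist for all $d$, put, as in [8],
$$\partial_{\mathrm F}f(x):=\{a:\langle a,\cdot\rangle\le f'(x;\cdot)\},\qquad \partial^+_{\mathrm F}f(x):=\{a:\langle a,\cdot\rangle\ge f'(x;\cdot)\}.$$
For a homogeneous function $\phi$, define
$$F(\phi):=\partial_{\mathrm F}\phi(0)\cup\partial^+_{\mathrm F}\phi(0),\qquad \operatorname{lin}\phi:=\{v:\phi(d+tv)=\phi(d)+t\phi(v)\ \ \forall d\in\mathbb{R}^n,\ t\in\mathbb{R}\}.$$
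If both parts of $F(\phi)$ are nonempty, then $\phi$ is linear and they coincide. Hence $F(\phi)$ is compact and convex, though possibly empty. The set $\operatorname{lin}\phi$ is a subspace on which $\phi$ is linear. The function $f$ is *quasidifferentiable* at $x$ if $f'(x;\cdot)$ is a difference of finite sublinear functions.

A set is *analytic* if it is empty or a continuous image of $\mathbb{N}^{\mathbb{N}}$. Analytic sets include the Borel sets, are Lebesgue measurable, and are preserved by finite products, finite intersections, and Borel maps [16].

### 2.1. Lexicographic smoothness

For homogeneous $\phi$ and a matrix $M$ with $n$ rows, define $\phi_M$ by recursion on the columns:
$$\phi_{\emptyset}:=\phi,\qquad \phi_{[M\ m]}:=(\phi_M)'(m;\cdot).$$

**Definition 1** (after [2]). The function $f$ is *weakly L-smooth* at $x$ if $\phi:=f'(x;\cdot)$ and all the functions $\phi_M$ exist on $\mathbb{R}^n$. It is *L-smooth* at $x$ if it is also Lipschitz continuous near $x$. For weakly L-smooth $f$, the set $\partial_{\mathrm L}f(x)$ consists of the gradients of the functions $\phi_M$ with $\mathcal R(M)=\mathbb{R}^n$, which are linear by Lemma 3.2 below.

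Differentiation does not change a linear function, so the gradient of any linear $\phi_M$ belongs to $\partial_{\mathrm L}f(x)$.

### 2.2. Directed subdifferentiability

For $n\ge2$ and $\ell\in\mathcal S$, fix a matrix $\Pi_\ell$ whose rows are an orthonormal basis of $\ell^\perp$, and set $f_\ell(y):=f'(x;\ell+\Pi_\ell^{\mathrm T}y)$ for $y\in\mathbb{R}^{n-1}$.

**Definition 2** (after [3, Definition 5.1]). The function $f$ is *weakly directed subdifferentiable* at $x$ if $f'(x;\cdot)$ exists and, when $n\ge2$, each $f_\ell$ is weakly directed subdifferentiable at $0$. In this case, put
$$\|\vec\partial f(x)\|:=\max\Big\{\sup_{\ell\in\mathcal S}|f'(x;\ell)|,\ \sup_{\ell\in\mathcal S}\|\vec\partial f_\ell(0)\|\Big\}\in[0,\infty],$$
omitting the second term if $n=1$. The function is *directed subdifferentiable* at $x$ if, in addition, this number is finite and every directional derivative mapping in the recursion is continuous.

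**Definition 3** (as in [8]). Let $f$ be weakly directed subdifferentiable at $x$, and let $\phi:=f'(x;\cdot)$. If $n=1$, then $\partial_{\mathrm R}f(x):=F(\phi)$. If $n\ge2$, then
$$\partial_{\mathrm R}f(x):=F(\phi)\cup\bigcup_{\ell\in\mathcal S}\big(\Pi_\ell^{\mathrm T}\,\partial_{\mathrm R}f_\ell(0)+\phi(\ell)\ell\big).$$

## 3. Main results

In each subsection, the theorem is stated first and proved after the supporting lemmas.

### 3.1. Equivalence without Lipschitz continuity

**Theorem 3.1.** *An arbitrary function $f:X\to\mathbb{R}$ is weakly L-smooth at $x$ if and only if it is weakly directed subdifferentiable at $x$. Moreover, the following are equivalent:*

1. *$f$ is directed subdifferentiable at $x$;*
2. *$f$ is weakly L-smooth at $x$, and $\partial_{\mathrm L}f(x)$ is bounded;*
3. *$f'(x;\cdot)$ exists and is L-smooth at $0$.*

*Under these conditions, the least Lipschitz constant $\Lambda$ of $f'(x;\cdot)$ satisfies*
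$$\|\vec\partial f(x)\|\le\sup_{a\in\partial_{\mathrm L}f(x)}\|a\|=\Lambda\le\sqrt2\,\|\vec\partial f(x)\|.\tag{1}$$
*Both constants in (1) are optimal for each $n\ge2$.*

When $f$ is Lipschitz continuous near $x$, this reduces to Khan's equivalence. The added cases do occur. The characteristic function of $\{(t,t^2):t>0\}$ is discontinuous but directed subdifferentiable at $0$. For $n\ge2$, the function $d\mapsto\|d\|h(d_1/\|d\|)$ with $h(t):=t^2\sin(t^{-2})$ and $h(0):=0$ is weakly L-smooth at $0$, with an unbounded L-subdifferential.

The next lemma is known for Lipschitz functions [2, 8]. Its proof is included because no continuity is assumed here.

**Lemma 3.2.** *Let $\phi$ be homogeneous, $v\in\operatorname{lin}\phi$, $\alpha\in\mathbb{R}$, and $\beta>0$. In each of the following identities, either side exists if the other does:*
$$\phi'(v;h)=\phi(h),\qquad \phi'(\beta m+v;h)=\phi'(m;h),$$
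$$\phi'(m;h+\alpha m+v)=\phi'(m;h)+\alpha\phi(m)+\phi(v).\tag{2}$$
*Suppose that $\phi$ is weakly L-smooth at $0$. Then $\mathcal R(M)\subset\operatorname{lin}\phi_M$ for each $M$, and $\phi_M=\phi_U$ for some frame $U$ with $\mathcal R(U)=\mathcal R(M)$. For each orthogonal matrix $Q=[q_1\cdots q_n]$, the function $\phi_Q$ is linear, and its gradient $J_Q$ satisfies*
$$\langle J_Q,q_i\rangle=\phi_{[q_1\cdots q_k]}(q_i)\qquad(0\le k\le n,\ \ 1\le i\le\min\{k+1,n\}).\tag{3}$$

*Proof.* The first two identities follow directly from the definitions. For small $t>0$,
$$\phi(m+t(h+\alpha m+v))=(1+\alpha t)\,\phi\Big(m+\frac{t}{1+\alpha t}h\Big)+t\phi(v),$$
which gives (2). By (2), $\operatorname{lin}\phi_{[m]}$ contains $m$ and $\operatorname{lin}\phi$, and $\phi_{[m]}$ agrees with $\phi$ at $m$ and on $\operatorname{lin}\phi$. Iterating gives the inclusion and (3). By the first two identities, $\phi_M$ is unchanged by Gram–Schmidt orthonormalization of $M$, in which columns dependent on earlier columns are discarded. ∎

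In particular, $\partial_{\mathrm L}\phi(0)=\{J_Q:Q\text{ orthogonal}\}$, and each value $\phi(d)$ equals $\langle J_Q,d\rangle$ for some $Q$. Applying this to $\phi_{[d]}$ shows that
$$\phi'(d;v)\in\{\langle a,v\rangle:a\in\partial_{\mathrm L}\phi(0)\}\qquad(d,v\in\mathbb{R}^n).\tag{4}$$

**Lemma 3.3.** *Let $\phi=\psi\circ P+\langle c,\cdot\rangle$, where $\psi$ is homogeneous and $P$ is linear and surjective. Then $\phi_M$ exists if and only if $\psi_{PM}$ does, in which case*
$$\phi_M=\psi_{PM}\circ P+\langle c,\cdot\rangle,\qquad F(\phi_M)=P^{\mathrm T}F(\psi_{PM})+c.$$

*Proof.* The first formula follows by induction on the number of columns. If $a\in F(\phi_M)$, then $\langle a-c,\cdot\rangle$ has constant weak sign on $\ker P$, so $a-c\in\mathcal R(P^{\mathrm T})$. The second formula follows. ∎

**Lemma 3.4.** *The two weak properties in Theorem 3.1 are equivalent. When they hold, with $\phi:=f'(x;\cdot)$,*
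$$\partial_{\mathrm R}f(x)=\bigcup_M F(\phi_M),\qquad \|\vec\partial f(x)\|=\sup_{Q,\,i}|\langle J_Q,q_i\rangle|.\tag{5}$$

*Proof.* Let $n=1$. Each $\phi_M$ is either $\phi$ or a linear function with slope $\phi(1)$ or $-\phi(-1)$. Since $F(\phi)$ is the closed interval between these slopes, all claims hold.

Let $n\ge2$, and proceed by induction. By (2), $\phi_{[\ell]}$ exists exactly when $\psi:=f_\ell'(0;\cdot)$ does, and then
$$\phi_{[\ell]}(d)=\psi(\Pi_\ell d)+\phi(\ell)\langle\ell,d\rangle .$$
Every $\phi_M$ reduces to $\phi$ or to some $\phi_{[\ell\ M']}$ with $\ell\in\mathcal S$. By Lemma 3.3, $f$ is therefore weakly L-smooth at $x$ exactly when $\phi$ exists and each $f_\ell$ is weakly L-smooth at $0$. The inductive hypothesis gives the equivalence. Together with Lemma 3.3, it also gives
$$\Pi_\ell^{\mathrm T}\partial_{\mathrm R}f_\ell(0)+\phi(\ell)\ell=\bigcup_{M'}F(\phi_{[\ell\ M']}),$$
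and hence the first formula. The second follows from (3), since $\Pi_\ell$ maps the orthonormal bases of $\ell^\perp$ onto those of $\mathbb{R}^{n-1}$. ∎

By (5), in the setting of Lemma 3.3, both subdifferentials of $\phi$ at $0$ are the images of those of $\psi$ under $b\mapsto P^{\mathrm T}b+c$.

**Proof of Theorem 3.1.** By Lemma 3.4, it may be assumed that $f$ is weakly L-smooth at $x$. Put $N:=\|\vec\partial f(x)\|$ and $\lambda:=\sup_Q\|J_Q\|$, and allow $N$, $\lambda$, and $\Lambda$ to be infinite. Then $N\le\lambda$ by (5). Also $\lambda\le\Lambda$, because directional differentiation does not increase Lipschitz constants.

On every line, $\phi$ has finite left and right derivatives everywhere, and so is continuous. Any bound on these derivatives is therefore a Lipschitz constant. Thus (4) gives $\Lambda\le\lambda$.

For $\ell\in\mathcal S$, write $v=\alpha\ell+h$ with $h\perp\ell$. By (2), (3), and (5),
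$$|\phi'(\ell;v)|\le N|\alpha|+N\|h\|\le\sqrt2N\|v\|.$$
Since also $|\phi'(0;v)|\le N\|v\|$, it follows that $\Lambda\le\sqrt2N$. This proves (1), so the three numbers are finite together. If $\Lambda$ is finite, then every mapping in Definition 2 is Lipschitz continuous. Statements 1–3 are therefore equivalent.

Linear functions attain the left bound in (1). For the right bound, take $\phi(d):=\|d\|\big(1+j^{-1}\sin(jd_1/\|d\|)\big)$. On $\mathcal S$,
$$\nabla\phi(\ell)=\phi(\ell)\ell+\cos(j\ell_1)(e_1-\ell_1\ell).$$
Hence $N\le1+1/j$, whereas $\|\nabla\phi(e_2)\|=\sqrt2$. Let $j\to\infty$. ∎

### 3.2. Recovering the Rubinov subdifferential from L-derivatives

Let $f$ be weakly L-smooth at $x$, and let $U$ be a $k$-frame. Write $\mathcal Q(U)$ for the set of orthogonal matrices whose first $k$ columns form $U$, and put $L_U:=\{J_Q:Q\in\mathcal Q(U)\}$.

If $k=n$, let $C_U:=\{J_U\}$. If $k<n$, let $C_U$ consist of those $a$ for which there is a sign $\sigma\in\{-1,1\}$ such that, for every $Q\in\mathcal Q(U)$,
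$$\langle J_Q-a,q_i\rangle=0\quad(i\le k),\qquad \sigma\langle J_Q-a,q_{k+1}\rangle>0.$$

**Theorem 3.5.** *Let $f$ be weakly L-smooth at $x$.*

1. *The Rubinov subdifferential is $\partial_{\mathrm R}f(x)=\bigcup_UC_U$, where $U$ ranges over all frames.*
2. *For each $k$-frame $U$, the set $C_U$ is convex and lies in the relative interior of $\operatorname{conv}L_U$. Each of its points is a convex combination of at most $n-k+1$ elements of $L_U$. In particular,*
$$\partial_{\mathrm L}f(x)\subset\partial_{\mathrm R}f(x)\subset\operatorname{conv}\partial_{\mathrm L}f(x).\tag{6}$$
3. *If $f$ is directed subdifferentiable at $x$, then $\partial_{\mathrm R}f(x)$ is connected. Moreover, each point of $\partial_{\mathrm R}f(x)\setminus\partial_{\mathrm L}f(x)$ is the midpoint of a nondegenerate segment in $\partial_{\mathrm R}f(x)$.*

An exact formula must use the frames, since the set $\partial_{\mathrm L}f(x)$ alone does not determine $\partial_{\mathrm R}f(x)$. At the origin, $|x_1|+|x_2|$ and $|x_1|-|x_2|$ both have L-subdifferential $\{-1,1\}^2$. Their Rubinov subdifferentials are the square $[-1,1]^2$ and its boundary.

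Statement 3 and Lemma 3.8 below yield a nonsmooth Darboux theorem.

**Corollary 3.6.** *If $X$ is connected and $f$ is L-smooth on $X$, then $\bigcup_{y\in X}\partial_{\mathrm R}f(y)$ is connected.*

**Lemma 3.7.** *Let $g$ be a function on an open ball $B$ that is Fréchet differentiable at $d\in B$, and let $G$ be an open set containing $\nabla g(d)$. There is $\eta>0$ with the following property: if $h:B\to\mathbb{R}$ is continuous and directionally differentiable, and $|h-g|\le\eta$, then $\partial_{\mathrm F}h(y)$ meets $G$ for some $y\in B$.*

*Proof.* Assume that $d=0$, $g(0)=0$, and $\nabla g(0)=0$. Choose $\epsilon>0$ so that $G$ contains every vector of norm at most $10\epsilon$. Choose $\rho>0$ so that the closed ball of radius $\rho$ about $0$ lies in $B$ and $|g|\le\epsilon\rho$ on it. Take $\eta:=\epsilon\rho$.

The function $h(y)+5\epsilon\|y\|^2/\rho$ is at most $2\epsilon\rho$ at $0$, and at least $3\epsilon\rho$ when $\|y\|=\rho$. Its minimum over this ball is thus attained at an interior point $y$, and $-10\epsilon y/\rho\in\partial_{\mathrm F}h(y)\cap G$. ∎

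**Lemma 3.8.** *Suppose that $X$ is connected, $f$ is L-smooth on $X$, and each $\partial_{\mathrm R}f(y)$ is connected. Then $\bigcup_{y\in X}\partial_{\mathrm R}f(y)$ is connected.*

*Proof.* Otherwise, the union is covered by disjoint open sets $G_1$ and $G_2$ that both meet it. The nonempty sets $X_i:=\{y:\partial_{\mathrm R}f(y)\subset G_i\}$ partition $X$. Their common boundary $H$ in $X$ is nonempty and locally compact.

By local Lipschitz continuity, the quotients $j(f(y+\cdot/j)-f(y))$ converge to $f'(y;\cdot)$ uniformly on bounded sets. Thus, locally, $y\mapsto f'(y;\cdot)$ is a pointwise limit of continuous maps into the space of continuous functions on the closed unit ball. By Baire's theorem [16], its restriction to $H$ has a point of continuity $z_0$. Assume that $z_0\in X_1$.

By Rademacher's theorem, $f'(z_0;\cdot)$ is differentiable at some point, and its gradient there lies in $\partial_{\mathrm R}f(z_0)\subset G_1$. For all $z\in H$ near $z_0$, Lemma 3.7 then provides $y$ such that $\partial_{\mathrm F}[f'(z;\cdot)](y)$ meets $G_1$. By (5), this set lies in $\partial_{\mathrm R}f(z)$, so $z\in X_1$. Hence there is $r>0$ such that the ball of radius $2r$ about $z_0$ lies in $X$ and meets $H$ only within $X_1$.

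Choose $y_0\in X_2$ with $\|y_0-z_0\|<r$. Then $y_0\notin H$, and $y_0$ has a nearest point $z\in H$, which lies in $X_1$. The open ball $B_0$ centered at $y_0$ with $z$ on its boundary misses $H$, so $B_0\subset X_2$.

Choose $d$ with $\langle d,y_0-z\rangle>0$ at which $f'(z;\cdot)$ is differentiable. The gradient there lies in $G_1$. For a small ball $B$ about $d$, one has $z+B/j\subset B_0$ for all large $j$. Apply Lemma 3.7 on $B$ to $g:=f'(z;\cdot)$ and $h:=j(f(z+\cdot/j)-f(z))$, with $j$ large. This gives $y\in B_0$ for which $\partial_{\mathrm F}f(y)$ meets $G_1$, contradicting $y\in X_2$. ∎

**Proof of Theorem 3.5.** Put $\phi:=f'(x;\cdot)$. By (3), $a\in C_U$ exactly when $g:=\phi_U-\langle a,\cdot\rangle$ vanishes on $\mathcal R(U)$ and satisfies $\sigma g>0$ on $\mathcal R(U)^\perp\setminus\{0\}$ for some sign $\sigma$. Since $\mathcal R(U)\subset\operatorname{lin}g$, this implies $\sigma g\ge0$ everywhere. Hence $C_U\subset F(\phi_U)\subset\partial_{\mathrm R}f(x)$.

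Conversely, let $a\in\partial_{\mathrm R}f(x)$. Among the frames with $a\in F(\phi_U)$, choose one with the most columns, and choose $\sigma$ with $\sigma g\ge0$. Being linear on $\mathcal R(U)$, the function $g$ vanishes there. If $g(u)=0$ for a unit vector $u\perp\mathcal R(U)$, then $\sigma g'(u;\cdot)\ge0$. This gives $a\in F(\phi_{[U\ u]})$, contrary to maximality. Thus $a\in C_U$, proving statement 1.

Statement 2 is trivial for $k=n$, so let $k<n$. All points of $C_U$ have the same sign, since otherwise $\langle a,u\rangle<\phi_U(u)<\langle a',u\rangle$ would hold for two opposite vectors $u$. So $C_U$ is convex.

Fix $a\in C_U$, and observe that $L_U$ lies in $A:=a+\mathcal R(U)^\perp$. For any unit vector $h\perp\mathcal R(U)$, choose $Q\in\mathcal Q(U)$ with $q_{k+1}=\sigma h$. Then $\langle J_Q-a,h\rangle>0$. Thus no closed half-space of $A$ with $a$ on its boundary contains $L_U$, and so $a$ is interior to $\operatorname{conv}L_U$ relative to $A$. Carathéodory's theorem in $A$ completes statement 2.

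Now let $f$ be directed subdifferentiable at $x$, so that $\phi$ is Lipschitz continuous by Theorem 3.1. For $a\in C_U$ and $k<n$, the function $\sigma g$ has a positive minimum on the unit sphere of $\mathcal R(U)^\perp$. Hence $C_U$ is open in $A$, which proves the claim about segments.

Connectedness of $\partial_{\mathrm R}f(x)=\partial_{\mathrm R}\phi(0)$ is proved by induction on the codimension of $V:=\operatorname{lin}\phi$. If this is at most one, then Lemma 3.3 shows that the set is a point or a segment. Otherwise, (5) and Lemma 3.2 give
$$\partial_{\mathrm R}\phi(0)=F(\phi)\cup T,\qquad T:=\bigcup_{d\notin V}\partial_{\mathrm R}\phi(d).$$
For $d\notin V$, the subspace $\operatorname{lin}\phi_{[d]}$ strictly contains $V$, so $\partial_{\mathrm R}\phi(d)$ is connected by induction. Since $\mathbb{R}^n\setminus V$ is connected, Lemma 3.8 shows that $T$ is connected.

If the compact convex set $F(\phi)$ is nonempty, let $a$ be one of its extreme points. Then $\phi-\langle a,\cdot\rangle$ vanishes at some unit vector $u\perp V$, since otherwise $a+h\in F(\phi)$ for all small $h\perp V$. Hence $a\in F(\phi_{[u]})\subset T$, and $F(\phi)\cup T$ is connected. ∎

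### 3.3. Equality in the upper inclusion

By (6), the upper inclusion is an equality exactly when $\partial_{\mathrm R}f(x)$ is convex; compare [8]. The next theorem turns this into a condition on $f$.

**Theorem 3.9.** *Let $f$ be directed subdifferentiable at $x$. Suppose that $\partial_{\mathrm L}f(x)$ has dimension at most two, or that $f$ is quasidifferentiable at $x$, or that $f'(x;\cdot)$ is semialgebraic. Then $\partial_{\mathrm R}f(x)=\operatorname{conv}\partial_{\mathrm L}f(x)$ if and only if $f'(x;\cdot)$ is convex or concave. In that case, the common set is compact.*

**Lemma 3.10.** *Let $\phi:\mathbb{R}^n\to\mathbb{R}$ be homogeneous and L-smooth at $0$. If $n\le2$, or $\phi$ is a difference of sublinear functions, or $\phi$ is semialgebraic, then $T(\phi):=\bigcup_{d\ne0}\partial_{\mathrm R}\phi(d)$ is Lebesgue null.*

*Proof.* The set $\partial_{\mathrm R}\phi(d)$ depends only on the ray through $d$. By (3) and (6), it lies in the hyperplane $\{a:\langle a,d\rangle=\phi(d)\}$. Countably many rays may therefore be ignored, which settles the case $n=1$.

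Let $n=2$. By symmetry, it suffices to consider $d=(1,t)$. The Lipschitz function $u(t):=\phi(1,t)$ has one-sided derivatives everywhere, and these differ at only countably many points [17]. At every other point, (2) gives
$$\partial_{\mathrm R}\phi(1,t)=\{(u(t)-tu'(t),\,u'(t))\}.$$
These vectors form an analytic, hence measurable, set. Its section with second coordinate $p$ consists of values of $t\mapsto u(t)-pt$ at zeros of the derivative, and so is null. Fubini's theorem applies.

Next, let $\phi$ be the difference of the support functions of compact convex sets $A$ and $B$. After adding a ball to both, they may be assumed to have interior points. Write $A_\ell$ and $B_\ell$ for their faces exposed by $\ell\in\mathcal S$. Directional differentiation of a support function passes to an exposed face, so (6) gives $\partial_{\mathrm R}\phi(\ell)\subset A_\ell-B_\ell$.

For $a\in A_\ell$ and $b\in B_\ell$, the segment from $(b,0)$ to $(a,1)$ lies in the face with normal $(\ell,-\phi(\ell))$ of the convex body
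$$\operatorname{conv}\big((A\times\{1\})\cup(B\times\{0\})\big)\subset\mathbb{R}^{n+1}.$$
By [10], the directions of the segments in the boundary of a convex body in $\mathbb{R}^{n+1}$ form a set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. These directions include that of $(t,1)$ for every $t\in T(\phi)$, so $T(\phi)$ is null.

Finally, let $\phi$ be semialgebraic. L-derivatives are Clarke subgradients [2, Theorem 11], so (6) places $\partial_{\mathrm R}\phi(d)$ in the Clarke subdifferential at $d$. The graph of the Clarke subdifferential is a semialgebraic set of semialgebraic dimension at most $n$ [18, Theorem 3.5]. Since this subdifferential is constant along open rays, the part of its graph above $\mathcal S$ has semialgebraic dimension at most $n-1$. The projection of this part is null and contains $T(\phi)$. ∎

**Proof of Theorem 3.9.** Put $\phi:=f'(x;\cdot)$. If $\phi$ is convex, then each $\phi_M$ is sublinear and at most $\phi$. Hence $\partial_{\mathrm L}f(x)\subset\partial_{\mathrm F}f(x)$, and (6) shows that $\partial_{\mathrm R}f(x)$ and $\operatorname{conv}\partial_{\mathrm L}f(x)$ both equal the compact set $\partial_{\mathrm F}f(x)$. The concave case follows by negation.

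For the converse, first reduce the dimension. Write the affine hull of $\partial_{\mathrm L}f(x)$ as $c+W$, where $W$ is a subspace. By (4), $\phi'(d;v)=\langle c,v\rangle$ for all $d$ and all $v\perp W$. Thus $\phi=\psi\circ P+\langle c,\cdot\rangle$, where the rows of $P$ are an orthonormal basis of $W$. If $W=\{0\}$, then $\phi$ is linear. Otherwise, $\psi$ inherits the hypotheses, and Lemma 3.3 allows $\phi$ to be replaced by $\psi$. It may therefore be assumed that $W=\mathbb{R}^n$.

Now suppose that $C:=\partial_{\mathrm R}\phi(0)$ is convex. It has nonempty interior and equals $F(\phi)\cup T(\phi)$. By Lemma 3.10, the closed set $F(\phi)$ is dense in $C$, so it equals $C$. Say $C=\partial_{\mathrm F}\phi(0)$; the other case is symmetric. Then $\phi\ge\langle a,\cdot\rangle$ for every $a\in C$, and each value $\phi(d)$ is attained by some $J_Q\in C$. So $\phi$ is the support function of $C$. ∎

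### 3.4. The convex sets that occur as subdifferentials

Without the hypotheses of Theorem 3.9, the conclusion fails as badly as descriptive set theory permits.

**Theorem 3.11.** *Let $C\subset\mathbb{R}^n$ be nonempty and convex.*

1. *$C$ is the Rubinov subdifferential of some function at a point of directed subdifferentiability if and only if $C$ is compact, or is bounded, analytic, and of dimension at least three.*
2. *$C$ is the L-subdifferential of some function at such a point if and only if $C$ is a singleton, or is bounded, analytic, and of dimension at least three.*

*If $C$ is bounded, analytic, and of dimension at least three, then there is a homogeneous function $\phi$, L-smooth on $\mathbb{R}^n$, with $\partial_{\mathrm L}\phi(0)=\partial_{\mathrm R}\phi(0)=C$.*

For example, $C$ may be the open unit ball of $\mathbb{R}^3$, or its union with a non-Borel analytic subset of the sphere. Thus (6) is strictly stronger than the inclusion in the closed hull, even for L-smooth functions.

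For the construction, write $\Delta(y,r):=\{z\in\mathcal S:\|z-y\|<r\}$ for a cap. A vector $c$ *crosses* an open set $\Omega\subset\mathcal S$ if $c\ne0$ and $c^\perp$ meets $\Omega$. This is an open condition on $c$. Projecting $y$ onto $c^\perp$ and normalizing shows that, for $c\ne0$, $y\in\mathcal S$, and $t<1$,
$$|\langle c,y\rangle|\le t\|c\|\quad\Longrightarrow\quad c^\perp\cap\mathcal S\text{ has a point within distance }2t\text{ of }y.\tag{7}$$
Supports of homogeneous functions are understood as subsets of $\mathcal S$.

**Lemma 3.12.** *Let $n\ge3$, let $\Omega\subset\mathcal S$ be open, and let $K$ be a compact set of vectors that cross $\Omega$. Fix a finite nonempty set $P$ of labels and $\theta\in(0,1)$. For all small $r>0$, there is a finite set $Y\subset\mathcal S$, labeled by $P$, such that:*

- *distinct points of $Y$ are more than $2r$ apart, and $\operatorname{cl}\Delta(y,r)\subset\Omega$ for each $y\in Y$;*
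- *for each $c\in K$ and $p\in P$, some $y\in Y$ with label $p$ satisfies $|\langle c,y\rangle|\le\theta r\|c\|$.*

*Proof.* Assume that $K\subset\mathcal S$, by normalization. By compactness, there is $s\in(0,1)$ such that each $c\in K$ admits $z_c\in c^\perp\cap\mathcal S$ with $\operatorname{cl}\Delta(z_c,2s)\subset\Omega$. Since $n\ge3$, the set $c^\perp\cap\mathcal S$ contains a great circle through $z_c$. Hence $c^\perp\cap\Delta(z_c,s)$ contains at least $s/(20r)$ points that are more than $10r$ apart.

Let $Z$ be a maximal $(\theta r/2)$-separated subset of $\mathcal S$. A ball of radius $2r$ contains at most $m$ points of $Z$, where $m$ is independent of $r$. Give the points of $Z$ independent, uniformly distributed labels from $P$ together with one extra label, "blank." Let $Y$ consist of the nonblank points $y$ such that $\operatorname{cl}\Delta(y,r)\subset\Omega$ and every other point of $Z$ within distance $2r$ of $y$ is blank. The first property then holds.

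Let $r<s/2$, and fix $c\in K$ and $p\in P$. Move each of the points chosen above to a nearest point of $Z$. The resulting points $y$ are more than $9r$ apart, and satisfy $|\langle c,y\rangle|\le\theta r/2$ and $\operatorname{cl}\Delta(y,r)\subset\Omega$. The events "$y\in Y$ and $y$ has label $p$" are therefore independent, and each has probability at least $q:=(|P|+1)^{-m}$. The probability that none occurs is at most $(1-q)^{s/(20r)}$.

Finally, $K$ has a $(\theta r/2)$-dense subset with $O(r^{-n})$ elements. For small $r$, a union bound gives one labeling that succeeds for all these elements and all labels. This labeling has the second property. ∎

The next lemma moves a gradient about halfway toward every target in a compact set, while preserving the crossing condition.

**Lemma 3.13.** *Let $n$, $\Omega$, and $K\ne\emptyset$ be as in Lemma 3.12, and let $\delta,\tau>0$. There are a homogeneous function $w$, smooth away from $0$, and finitely many caps $\Delta(y_i,\rho)$, vectors $b_i$, and nonempty compact sets $K_i$ with union $K$, such that:*

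1. *$w$ has compact support in $\Omega$, $|w|\le\tau$ on $\mathcal S$, $\rho\le\tau$, and the caps have disjoint closures in $\Omega$;*
2. *every value of $\nabla w$ is within $\delta$ of $\{tc:0\le t\le\frac12,\ c\in K\}$;*
3. *$w=\langle b_i,\cdot\rangle$ on $\Delta(y_i,\rho)$;*
4. *if $c\in K_i$, then $\|c-b_i\|\le\frac34\|c\|$ and $c-b_i$ crosses $\Delta(y_i,\rho/2)$.*

*Proof.* Fix a smooth function $\chi:\mathbb{R}^n\to[0,1]$, compactly supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. Fix a smooth function $\eta:\mathbb{R}\to[-2,2]$ with $0\le\eta'\le1$, such that $\eta(s)=s$ for $|s|\le1$ and $\eta'(s)=0$ for $|s|\ge2$. Put $\gamma:=2\|\nabla\chi\|_\infty+4$ and $R:=\max_K\|c\|$. Choose $\epsilon>0$ with
$$(\gamma+1)\epsilon\le\delta,\qquad 6\epsilon\le\min_K\|c\|,$$
and set $\kappa:=\epsilon/R\le\frac16$.

For $r\in(0,1)$, $y\in\mathcal S$, and $b\perp y$ with $\|b\|\le R$, let $w_{y,b}$ be the homogeneous function that agrees on $\mathcal S$ with
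$$W(z):=\epsilon r\,\chi\Big(\frac{z-y}{r}\Big)\,\eta\Big(\frac{\langle b,z\rangle}{\epsilon r}\Big).$$
It is supported in $\Delta(y,r)$, is bounded by $2\epsilon r$ on $\mathcal S$, and equals $\langle b,\cdot\rangle$ on $\Delta(y,\kappa r)$. On $\mathcal S$,
$$\nabla w_{y,b}=\nabla W+(W-\langle\nabla W,z\rangle)z,\qquad \nabla W=\chi\eta'\,b+\epsilon\eta\,\nabla\chi.$$
Since $|\langle b,z\rangle|\le2\epsilon r$ wherever $\eta'\ne0$, it follows that
$$\|\nabla w_{y,b}-\chi\eta'\,b\|\le\gamma\epsilon.\tag{8}$$

Apply Lemma 3.12 with $\theta:=\kappa/20$, taking for $P$ a finite $\epsilon$-dense subset of $K$. Take $r\le\kappa$ so small that $2\epsilon r\le\tau$ and $\rho:=\kappa r\le\tau$. For $y\in Y$ with label $p$, define
$$K_y:=\{c\in K:\|c-p\|\le\epsilon,\ |\langle c,y\rangle|\le\theta r\|c\|\},\qquad b_y:=\tfrac12(p-\langle p,y\rangle y).$$
The sets $K_y$ cover $K$. Discard those $y$ with $K_y=\emptyset$, and put $w:=\sum_yw_{y,b_y}$. The summands have disjoint supports, so properties 1 and 3 hold.

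For each remaining $y$, one has $|\langle p,y\rangle|\le2\epsilon$, and so $\|b_y-p/2\|\le\epsilon$. With (8), this gives property 2.

If $c\in K_y$, then $\|b_y-c/2\|\le3\epsilon/2\le\|c\|/4$. Hence $\frac14\|c\|\le\|c-b_y\|\le\frac34\|c\|$, and
$$|\langle c-b_y,y\rangle|=|\langle c,y\rangle|\le4\theta r\|c-b_y\|.$$
Since $8\theta r<\rho/2$, property 4 follows from (7). ∎

**Lemma 3.14.** *Let $n\ge3$, and let $C\subset\mathbb{R}^n$ be bounded, convex, and analytic, with nonempty interior. There is a homogeneous Lipschitz function $\phi$, Fréchet differentiable away from $0$, with $\nabla\phi(\mathcal S)=C$.*

*Proof.* Fix $a_0\in\operatorname{int}C$, and let $R$ be the diameter of $C$. The set $C\setminus\{a_0\}$ is a countable union of nonempty analytic sets, each bounded away from $a_0$. So it is the image of a continuous map $g$ on $\mathbb{N}^{\mathbb{N}}$ that is bounded away from $a_0$ whenever the first coordinate is fixed.

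For each nonempty finite sequence $s$, let $E_s$ be the closure of the image under $g$ of the sequences extending $s$. These compact sets omit $a_0$. By continuity, $\bigcap_kE_{\sigma|k}=\{g(\sigma)\}$, where $\sigma|k$ is the initial segment of $\sigma$ of length $k$.

*Step 1: a family of nested caps.* Countably many rooted trees of nodes will be built. A node of depth $k$ consists of a cap $\Delta(y,\rho)$ with $\rho<1$, a vector $a\in\operatorname{int}C$, a sequence $s$ of length $k$, and a set $K\subset\operatorname{cl}C$, such that
$$\|c-a\|\le(3/4)^kR\quad\text{and}\quad c-a\text{ crosses }\Delta(y,\rho/2)\qquad(c\in K).\tag{9}$$
For $k\ge1$, the set $K$ will be a nonempty compact subset of $E_s$.

To obtain the roots, apply Lemma 3.12 to all unit vectors, with $\Omega=\mathcal S$, one label, and $\theta=\frac18$. Each of the finitely many resulting points $y$ gives a root with cap $\Delta(y,r)$, vector $a_0$, the empty sequence, and
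$$K:=\{c\in\operatorname{cl}C\setminus\{a_0\}:|\langle c-a_0,y\rangle|\le r\|c-a_0\|/8\}.$$
These sets cover $C\setminus\{a_0\}$, and (9) holds by (7).

Given a node of depth $k$, consider the disjoint shells
$$\Omega_j:=\{z\in\mathcal S:\tfrac12\rho4^{-j}<\|z-y\|-\tfrac12\rho<\rho4^{-j}\}\qquad(j\ge1).$$
They lie in $\Delta(y,3\rho/4)$, and accumulate only at $\Sigma:=\{z\in\mathcal S:\|z-y\|=\rho/2\}$. A vector that crosses $\Delta(y,\rho/2)$ crosses every $\Omega_j$, because its orthogonal great sphere is connected and symmetric about $0$.

For each $j$ such that the compact set $K^j:=K\cap E_{(s,j)}$ is nonempty, apply Lemma 3.13 to $\Omega_j$ and $K^j-a$, with $\tau:=\rho16^{-j}$. Choose $\delta\le(3/4)^kR$ so small that $a+\nabla w$ takes values in $\operatorname{int}C$. This is possible because $\{a+t(c-a):0\le t\le\frac12,\ c\in K^j\}$ is a compact subset of $\operatorname{int}C$.

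Each cap supplied by the lemma defines a child, with vector $a+b_i$, sequence $(s,j)$, and set $a+K_i$. Here $a+b_i\in\operatorname{int}C$, since $b_i$ is a value of $\nabla w$, and (9) follows from property 4. Caps of equal depth are disjoint, and the closure of a child's cap lies in its parent's cap.

*Step 2: the function.* For a node of depth $k$, let $v$ be the sum over $j$ of the functions $w$ just obtained. On $\mathcal S$, it is smooth off $\Sigma$. It is also $O(\operatorname{dist}(\cdot,\Sigma)^2)$, since $|v|\le\rho16^{-j}$ on $\Omega_j$, whose distance from $\Sigma$ is at least $\rho4^{-j}/2$. Hence $v$ is differentiable away from $0$, with zero gradient on $\Sigma$, and
$$a+\nabla v\in\operatorname{int}C,\qquad \|\nabla v\|\le2(3/4)^kR.$$

Let $v_k$ be the sum of these functions over all nodes of depth $k$. Their supports are disjoint, so each finite partial sum has Lipschitz constant at most $2(3/4)^kR$. The same then holds for $v_k$. Define the homogeneous Lipschitz function
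$$\phi:=\langle a_0,\cdot\rangle+\sum_{k\ge0}v_k .$$
By property 3 and induction, on the cap of any node of depth $k$ with vector $a$,
$$\phi=\langle a,\cdot\rangle+\sum_{i\ge k}v_i,\tag{10}$$
and the last sum has Lipschitz constant at most $8(3/4)^kR$.

*Step 3: every gradient exists and lies in $C$.* Let $z\in\mathcal S$. If $z$ lies in no root cap, then $\phi=\langle a_0,\cdot\rangle$ near $z$.

Suppose that $z$ lies in the cap of a node of depth $k$, but in none of its children's caps. On this cap, write $\phi=\langle a,\cdot\rangle+v+u$, where $u:=\sum_{i>k}v_i$. There, $u$ vanishes outside the concentric subcaps of the children with three quarters of their radii.

If $z\notin\Sigma$, then some neighborhood of $z$ meets only finitely many children's caps, so $u=0$ near $z$. If $z\in\Sigma$, note that a child in $\Omega_j$ has radius $\rho'\le\rho16^{-j}$. On its cap,
$$|u|\le\rho'(16^{-1}+16^{-2}+\cdots)\le\rho16^{-j},$$
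so $u=O(\operatorname{dist}(\cdot,\Sigma)^2)$. In both cases, $\nabla\phi(z)=a+\nabla v(z)\in\operatorname{int}C$.

Otherwise, $z$ lies in all the caps of an infinite branch, with vectors $a_k$ and sequences $\sigma|k$. For $k\ge1$, the sets $K$ on this branch are nested, nonempty, compact, and contained in $E_{\sigma|k}$. They therefore all contain $c:=g(\sigma)\in C$, and $a_k\to c$ by (9). Letting $k\to\infty$ in (10) shows that $\phi$ is Fréchet differentiable at $z$, with gradient $c$.

*Step 4: every point of $C$ is a gradient.* The value $a_0$ is attained on the boundary of a root cap. Any other point of $C$ has the form $c=g(\sigma)$, and belongs to the set $K$ of some root. If it belongs to the set $K$ of a node with sequence $\sigma|k$, then it belongs to that of a child with sequence $\sigma|(k+1)$. This yields an infinite branch. Its caps have a common point $z$ by compactness, and $\nabla\phi(z)=c$ by Step 3. ∎

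**Proof of Theorem 3.11.** Let $C$ be bounded, analytic, and of dimension at least three. If $C$ has nonempty interior, then the function of Lemma 3.14 is L-smooth everywhere, and $\partial_{\mathrm L}\phi(0)=\nabla\phi(\mathcal S)=C$. By (6), $\partial_{\mathrm R}\phi(0)=C$ as well. In general, apply this within the affine hull of $C$ and use Lemma 3.3.

Every nonempty compact convex set is the Rubinov subdifferential of its support function at $0$, by the first paragraph of the proof of Theorem 3.9. Singletons are L-subdifferentials of linear functions. This proves both sufficiency claims.

For necessity, let $f$ be directed subdifferentiable at $x$, and put $\phi:=f'(x;\cdot)$. The map $Q\mapsto J_Q$ is bounded by Theorem 3.1. It is Borel, being obtained from the continuous function $\phi$ by finitely many pointwise limits of difference quotients. Thus $\partial_{\mathrm L}f(x)$ is bounded and analytic. So is its convex hull, which is a continuous image of the product of $(\partial_{\mathrm L}f(x))^{n+1}$ with a simplex.

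If $C=\partial_{\mathrm R}f(x)$, then $C=\operatorname{conv}\partial_{\mathrm L}f(x)$ by (6). If its dimension is at most two, then Theorem 3.9 shows that it is compact.

Finally, suppose that $C=\partial_{\mathrm L}f(x)$ has dimension one or two. The reduction in the proof of Theorem 3.9 allows the assumption that $n=\dim C$. Then $C$ has interior points but lies in the null set $T(\phi)$ of Lemma 3.10, which is impossible. ∎

## 4. Conclusion

The correspondence between lexicographic and directed differentiation requires only the existence of iterated directional derivatives. Under that assumption, the L-derivatives and their frames determine the Rubinov subdifferential exactly, and the upper inclusion holds without closure. For directed subdifferentiable functions, the Rubinov subdifferential is moreover connected. Its convexity forces a convex or concave directional derivative in the three settings of Theorem 3.9, whereas every bounded convex analytic set of dimension at least three occurs in general. The classification in Theorem 3.11 concerns convex sets only; which nonconvex sets are Rubinov subdifferentials is not determined here.

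## References

[1] F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[2] Y. Nesterov, Lexicographic differentiation of nonsmooth functions, Math. Program. B 104 (2005) 669–700.

[3] R. Baier, E. Farkhi, V. Roshchina, Directed subdifferentiable functions and the directed subdifferential without delta-convex structure, J. Optim. Theory Appl. 160 (2014) 391–414.

[4] R. Baier, E. Farkhi, V. Roshchina, From quasidifferentiable to directed subdifferentiable functions: Exact calculus rules, arXiv:1507.00174.

[5] R. Baier, E. Farkhi, V. Roshchina, The directed and Rubinov subdifferentials of quasidifferentiable functions, Part I: Definition and examples, Nonlinear Anal. 75 (2012) 1074–1088.

[6] R. Baier, E. Farkhi, The directed subdifferential of DC functions, in: Nonlinear Analysis and Optimization II, Contemp. Math. 514, AMS, 2010, pp. 27–43.

[7] R. Baier, E. Farkhi, V. Roshchina, On computing the Mordukhovich subdifferential using directed sets in two dimensions, in: Variational Analysis and Generalized Differentiation in Optimization and Control, Springer, 2010, pp. 59–93.

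[8] K. A. Khan, Relating lexicographic smoothness and directed subdifferentiability, Set-Valued Var. Anal. 25 (2017) 233–244.

[9] J. Malý, The Darboux property for gradients, Real Anal. Exchange 22 (1996/97) 167–173.

[10] G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[11] D. Pavlica, L. Zajíček, On the directions of segments and $r$-dimensional balls on a convex surface, J. Convex Anal. 14 (2007) 149–167.

[12] T. Gaspari, On the range of the derivative of a real-valued function with bounded support, Studia Math. 153 (2002) 81–99.

[13] M. Fabian, O. F. K. Kalenda, J. Kolář, Filling analytic sets by the derivatives of $C^1$-smooth bumps, Proc. Amer. Math. Soc. 133 (2005) 295–303.

[14] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.

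[15] N. Alon, Uniformly discrete forests with poor visibility, Combin. Probab. Comput. 27 (2018) 442–448.

[16] A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[17] S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne, Warsaw, 1937.

[18] D. Drusvyatskiy, A. S. Lewis, Semi-algebraic functions have small subdifferentials, Math. Program. 140 (2013) 5–29; numbering as in arXiv:1004.0368.
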